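# How Far Can FlexGrad Be Improved? Fixed-Dimension Rates for Dual Averaging with Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the $n^{-1/2}$ rate of FlexGrad on convex Lipschitz functions can be improved in fixed dimension by replacing its step sizes and weights with arbitrary nonnegative ones. For the coordinate-wise update, the optimal worst-case rate of the averaged iterate is $\Theta(1/n)$ in every fixed dimension $d\ge4$. The lower bound holds even for parameters chosen in hindsight. The rule attaining it also has a linearly convergent best iterate on each fixed objective. For the global update, we construct one function on $\mathbb R^3$ on which every run has best-iterate error $\Omega(n^{-1/2}\log^{-3}n)$ at every time $n\ge2$. The lower bounds assume that the oracle returns the gradient of an active affine piece. The fast rule needs a deterministic oracle and bounds on the gradients and the solution, and it couples the coordinates through a cutting-plane method. Finally, we remove the irregularity factor from the guarantee of global FlexGrad and show that it cannot be removed for coordinate-wise FlexGrad.

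## 1 Introduction

Adaptive optimizers are often designed by keeping the form of an update and changing the formula for its step size. FlexGrad (Barros, Defazio and Guigues, 2026) keeps the dual averaging form

$$
s_0=0,\qquad x_k=x_0-\gamma_k\odot s_k,\qquad s_{k+1}=s_k+\lambda_kg_k,\qquad g_k\in\partial f(x_k), \tag{1}
$$

and lets the step size respond to correlations between gradients:

$$
\gamma_{k}=\frac{\widehat D\,\|s_{k}\|}{\sum_{i<k}\lambda_i^2\|g_i\|^2}\quad\text{(global)},\qquad
\gamma_{k,j}=\frac{\vec D_j\,|s_{k,j}|}{\sum_{i<k}\lambda_i^2g_{i,j}^2}\quad\text{(coordinate-wise)}.
$$

Its authors prove the asymptotic rate $O(n^{-1/2})$ for both variants. This matches the classical lower bound, but that bound needs dimension at least $n$. It says nothing about a fixed dimension as $n\to\infty$, where a better use of past gradients could conceivably give a much faster method.

We therefore allow all nonnegative step sizes and weights in (1). The two variants then behave very differently.

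**Coordinate-wise step sizes.** In fixed dimension $d\ge4$, the worst-case rate of the averaged iterate can be improved to $1/n$, and no further. On each fixed objective, the best iterate can converge linearly.

**Global step sizes.** For any prescribed rate $r_n=o(n^{-1/2})$, every deterministic method fails to achieve $O(r_n)$ on some fixed objective on $\mathbb R^4$, whatever point it outputs.

Our lower bounds use the usual oracle for a maximum of affine functions, with arbitrary tie-breaking. Our upper bounds use a deterministic oracle and expensive rules that share information across coordinates. They locate the limit of (1) and are not intended as practical optimizers.

Section 2 discusses earlier work and Section 3 explains the constructions. Section 4 states the main results, and Section 5 returns to FlexGrad itself. Proofs are in the appendix.

## 2 Related Work

Update (1) is the dual averaging scheme of Nesterov (2009), with a diagonal step size as in Duchi et al. (2011). It includes per-coordinate coin betting (Orabona and Tommasi, 2017) and the dual averaging form of D-Adaptation (Defazio and Mishchenko, 2023). With $\gamma_k\equiv1$, it includes the unconstrained subgradient method under any step-size rule.

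The $\Omega(n^{-1/2})$ bound of Nemirovski and Yudin (1983) is high-dimensional, as is the recent characterization of optimal subgradient methods by Zoll and Grimmer (2026). In fixed dimension, cutting-plane methods converge linearly. A polynomial lower bound must therefore come from the form of the update.

The published fixed-dimension bounds closest to ours concern specified rules. Goffin (1982) shows that the relaxation method is not polynomial for any value of its relaxation parameter. Asl and Overton (2018) show that Armijo–Wolfe steps can stall in a V-shaped valley, and our examples start from such a valley. Liu and Lu (2021) and Beretta et al. (2026) study the last iterate under standard schedules. We know of no earlier polynomial fixed-dimension bound covering all diagonal step sizes and weights in (1). Nor do we know an earlier finite-dimensional function on which all scalar rules are this slow at all times.

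Our upper bounds combine three existing ideas:

- accuracy certificates (Nemirovski, Onn and Rothblum, 2010);
- minimization over the coordinates at which a dual variable has reached a threshold, as in the inverse scale space method (Burger et al., 2013);
- vector balancing (Banaszczyk, 2012), with the halving argument of Lovász, Spencer and Vesztergombi (1986).

The example in Section 5 adapts a device from online lower bounds, in which small gradients are followed by a large one (Cutkosky and Boahen, 2017; Mhammedi and Koolen, 2020).

## 3 Motivation

Take $x_0=0$ throughout. A global step size places $x_k$ anywhere on the ray through $-s_k$. A coordinate-wise step size places it anywhere in the orthant of $-s_k$. In both cases, the difficulty is to steer $s_k$. The following informal picture explains the two exponents.

Consider a valley with a small slope $\sigma$:

$$
\max\{\,|u|+\sigma y,\ \ 2|u|-2\sigma y\,\},\qquad y>0.
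$$

A step along the first, *inner*, piece decreases $y$. A step along the second, *outer*, piece increases it. If a long inner step has to be followed by a return along outer pieces, the return undoes the gain. Progress per step is thus limited to $\sigma$ times the width of the region from which inner pieces can be queried.

For rays, that width is of order $\sigma$, so crossing the valley takes $\sigma^{-2}$ steps. For orthants, a suitable placement of the valley makes the width of order one, which gives $\sigma^{-1}$ steps.

Conversely, a coordinate with large $|s_{k,j}|$ keeps its sign for some time. During that time, we can minimize $f$ over such coordinates, subject to their signs, and find subgradients whose oscillations cancel. Adding them to $s_k$ in the right proportions removes the error term responsible for the rate $n^{-1/2}$.

## 4 Convergence Theory

A *run* is a sequence satisfying (1) with $x_0=0$, $\lambda_k\ge0$ and $\gamma_k\in[0,\infty)^d$. It is *global* if every $\gamma_k$ is a scalar. The parameters of a run may depend on $f$ in any way. As in FlexGrad,

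$$
\hat x_n=\frac{\sum_{k=0}^n\lambda_kx_k}{\sum_{k=0}^n\lambda_k},
$$

with $\hat x_n=0$ if all these weights vanish. The norm $\|\cdot\|$ is Euclidean, and $x_*$ is a minimizer with value $f_*$.

In Theorems 1 and 5, the objective is given as a maximum of affine pieces. At each step, $g_k$ may be the gradient of any piece attaining the maximum. In Theorems 2–4, $f$ is convex and $G$-Lipschitz, and $g_k=g(x_k)$ for an arbitrary fixed selection $g(x)\in\partial f(x)$.

### 4.1 Coordinate-wise step sizes

Our first result limits every possible modification of coordinate-wise FlexGrad within (1).

**Theorem 1.** *Let $1\le m\le n$. There is a polyhedral convex function $f$ on $\mathbb R^{3m+1}$, with Lipschitz constant $G=5$ and minimizer $x_*=(1,\dots,1)$, with the following property. For every run using active pieces and every $x\in\operatorname{span}\{x_0,\dots,x_n\}$,*

$$
f(x)-f_*\ \ge\ \frac{m}{48n}\ \ge\ \frac{G\|x_*\|_1}{960\,n}.
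$$

For parameters chosen in hindsight, this is sharp up to the square root of a logarithm, including its dependence on the dimension.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $f$, every selection $g$ and every $n\ge1$, some run with $\lambda_k\equiv1$ satisfies*

$$
f(\hat x_n)-f_*\le C\,\frac{G\|x_*\|_1\sqrt{\log(2dn)}}{n}.
$$

We next attain the rate $1/n$ using only oracle answers. Suppose that $G$ and a vector $\vec D\ge|x_*|$ are known. For $L>0$, define the *cell*

$$
Q_L(s)=\prod_{j=1}^dQ_j,\qquad
Q_j=\begin{cases}[-\vec D_j,0],&s_j>L,\\ [0,\vec D_j],&s_j<-L,\\ \{0\},&|s_j|\le L.\end{cases}
$$

There are at most $3^d$ cells. Their purpose is the following property:

$$
\|s'-s\|_\infty\le L\ \text{ and }\ x\in Q_L(s)\quad\Longrightarrow\quad x=-\gamma\odot s'\ \text{ for some }\gamma\ge0. \tag{2}
$$

A *$\delta$-certificate* for a cell $Q$ is a finitely supported probability measure $\mu$ on $Q$ such that

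$$
\mathbb E_{x\sim\mu}\langle g(x),x-u\rangle\le\delta\qquad\text{for all }u\in Q.
$$

The center-of-gravity method finds certificates quickly (Lemma 4). Algorithm 1 stores one copy of that method for each cell it visits.

> **Algorithm 1: Coordinate-wise step sizes from certificates**
>
> **Input:** $G$ and $\vec D\ge|x_*|$. Set $s=0$.
>
> **for** epochs $t=0,1,2,\dots$ **do**
> 1. Set $Q=Q_G(s)$ and $T_t=\lceil6d\log(t+2)\rceil$.
> 2. Resume the center-of-gravity method on $Q$. Make one query, and continue until this copy has made at least $T_t$ in total. Give these queries weight $0$.
> 3. Form the certificate $\mu$ of Lemma 4, which has at most $d+2$ atoms.
> 4. Query each atom $x$ with weight $\mu(x)$, updating $s\leftarrow s+\mu(x)g(x)$.
>
> **end for**

Within an epoch, $s$ moves by at most $G$. By (2), the queries form a run. Every query, including those of weight zero, counts as an iteration.

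**Theorem 3.** *Algorithm 1 satisfies, for every $n\ge1$,*

$$
f(\hat x_n)-f_*\le\frac{66\,d\,G\|\vec D\|_1\log(n+2)}{n}.
$$

*There are $n_d$ and $c_d>0$, depending only on $d$, such that for $n\ge n_d$,*

$$
f(\hat x_n)-f_*\le\frac{48\,d\,G\|\vec D\|_1}{n}
\qquad\text{and}\qquad
\min_{k\le n}f(x_k)-f_*\le C_f\,e^{-c_dn}.
$$

*Here $C_f$ depends on $f$, $G$ and $\vec D$, but not on $n$.*

Take $m=1$ in Theorem 1 and add unused coordinates if necessary. Together with Theorem 3, this gives the worst-case order $\Theta(1/n)$ in every fixed dimension $d\ge4$.

All our upper bounds for arbitrary step sizes rest on one estimate. Apart from the certificate errors, its right-hand side does not grow with time.

**Lemma 1.** *Let $\bar s_0=0$ and $\bar s_{t+1}=\bar s_t+\mathbb E_{\mu_t}g(x)$, where $\mu_t$ is a $\delta_t$-certificate for $Q_L(\bar s_t)$. Then, for every $N$,*

$$
\sum_{t<N}\mathbb E_{\mu_t}\langle g(x),x-x_*\rangle\le(L+G)\|x_*\|_1+\sum_{t<N}\delta_t.
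$$

Algorithm 1 adapts its weights. Changing only the step sizes already gives nearly the same rate in $n$, with a larger constant.

**Theorem 4.** *Given $G$, $\vec D\ge|x_*|$ and $n\ge1$, there is a deterministic rule that chooses $\gamma_k$ from past subgradients, keeps $\lambda_k\equiv1$, and guarantees*

$$
f(\hat x_n)-f_*\le\frac{12\cdot3^{d}\,\lceil3d\log(n+1)\rceil\,G\|\vec D\|_1}{n+1}.
$$

### 4.2 Global step sizes

The function in Theorem 1 depends on $n$. This is unavoidable, by the linear convergence in Theorem 3. With global step sizes, one function can remain difficult forever.

**Theorem 5.**

*(i) For each $\delta\in(0,1]$, there are $c>0$ and a convex $3$-Lipschitz function $f$ on $\mathbb R^3$, with $\|x_*\|=1$, such that every global run using active pieces satisfies*

$$
\min_{k\le n}f(x_k)-f_*\ge\frac{c}{\sqrt n\,(\log n)^{2+\delta}}\qquad\text{for all }n\ge2.
$$

*(ii) Let $0<r_n=o(n^{-1/2})$. Consider a deterministic method that chooses $\lambda_n\ge0$, a scalar $\gamma_{n+1}\ge0$ and an arbitrary output $\tilde x_n$ from the values and subgradients at $x_0,\dots,x_n$. There are a convex $3$-Lipschitz function on $\mathbb R^4$, with $f_*=0$ and $\|x_*\|\le2$, and an active-piece oracle for which*

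$$
\limsup_{n\to\infty}\frac{f(\tilde x_n)-f_*}{r_n}=\infty.
$$

**Remark.** Part (ii) cannot be extended to $r_n=n^{-1/2}$. Since $f_*=0$ is known, the method may use the step of Polyak (1969). That step satisfies $\sum_k(f(x_k)-f_*)^2\le G^2\|x_*\|^2$, so its best iterate has error $o(n^{-1/2})$. Part (ii) says that this little-$o$ cannot be quantified for any method in the class.

The proof joins infinitely many valleys. Choose $\Delta_1\ge\Delta_2\ge\dots>0$ with $\sum_i\Delta_i=1$ and $\Delta_i\le4\Delta_{i+1}$. Choose integers $8\le N_1<N_2<\cdots$, and set

$$
\theta_i=\sum_{j>i}\Delta_j,\qquad a_i=1+\theta_{i-1},\qquad \sigma_i=\frac{\Delta_i}{9\sqrt{N_i}},
$$

with $\theta_\infty=\sigma_\infty=0$ and $a_\infty=1$. For $i\in\{1,2,\dots,\infty\}$, define

$$
I_i=|u|+\sigma_i(y-\theta_iz),\qquad O_i=a_i(|u|-2\sigma_iy),
$$

and let

$$
F(u,y,z)=\max\Big\{1-y-z,\ \max_iI_i,\ \max_iO_i\Big\}. \tag{3}
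$$

Each $I_i$ and $O_i$ consists of two affine pieces. The maxima are attained because $I_i\to I_\infty$ and $O_i\to O_\infty$. The function $F$ is convex, nonnegative and $3$-Lipschitz, and $F(0,0,1)=0$.

**Lemma 2.** *Every global run on (3) using active pieces satisfies*

$$
F(x_k)\ge\frac{\Delta_m^2}{54\sqrt{N_m}}\qquad\text{for all }m\ge1\text{ and }k\le N_m.
$$

## 5 The Irregularity Factor

The FlexGrad guarantees contain a factor $14(1+\rho_n)$. Here $\rho_n$ is the largest ratio of a squared weighted gradient to the sum of its predecessors, taken per coordinate in the coordinate-wise case. The two variants differ in this respect too.

**Theorem 6.**

*(i) If $f$ is convex, $\widehat D\ge\|x_*\|$ and $\lambda_0g_0\ne0$, global FlexGrad satisfies*

$$
f(\hat x_n)-f_*\le12\,\widehat D\,\frac{\sqrt{\sum_{k=0}^n\lambda_k^2\|g_k\|^2}}{\sum_{k=0}^n\lambda_k}.
$$

*(ii) For every $n\ge2$, there is a convex $2$-Lipschitz function on $\mathbb R^3$ with $|x_*|\le\vec D=(1,1,1)$ on which coordinate-wise FlexGrad, with unit weights and no stabilizing constant, has $f(\hat x_n)-f_*\ge1/3$.*

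For Lipschitz $f$, part (i) gives $O(n^{-1/2})$ whenever $\lambda_k\asymp k^\alpha$ with $\alpha>-1/2$. This removes the nondegeneracy factor $\delta_n^{-2}$ from Theorem 2 of Barros et al. Part (ii) shows that their coordinate-wise bound has no version without $\rho_n$.

## 6 Conclusion

In fixed dimension $d\ge4$, the exponent of global FlexGrad is the best that its update allows. The coordinate-wise update allows the worst-case rate $1/n$, and no better.

Our results concern exact subgradients and do not cover the exponential-moving-average variants. The lower bounds do not address oracles that return a minimum-norm subgradient. We leave open whether the factor $3^d$ in Theorem 4 can be made polynomial, and whether a cheap rule that treats each coordinate separately can approach $1/n$.

## References

- Asl, A. and Overton, M. L. (2018). Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. arXiv:1711.08517.
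- Banaszczyk, W. (2012). On series of signed vectors and their rearrangements. *Random Structures & Algorithms* 40.
- Barros, P., Defazio, A. and Guigues, V. (2026). FlexGrad: a root-free approach to adaptive step sizes. arXiv:2610.09203.
- Beretta, G., Cesari, T., Colomboni, R. and Paudice, A. (2026). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.
- Burger, M., Möller, M., Benning, M. and Osher, S. (2013). An adaptive inverse scale space method for compressed sensing. *Math. Comp.* 82.
- Cutkosky, A. and Boahen, K. (2017). Online learning without prior information. *COLT*.
- Defazio, A. and Mishchenko, K. (2023). Learning-rate-free learning by D-Adaptation. *ICML*.
- Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
- Goffin, J.-L. (1982). On the non-polynomiality of the relaxation method for systems of linear inequalities. *Math. Programming* 22.
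- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.
- Liu, D. and Lu, Z. (2021). The convergence rate of SGD's final iterate: analysis on dimension dependence. arXiv:2106.14588.
- Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- Mhammedi, Z. and Koolen, W. M. (2020). Lipschitz and comparator-norm adaptivity in online learning. *COLT*.
- Nemirovski, A., Onn, S. and Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Math. Programming* 120.
- Orabona, F. and Tommasi, T. (2017). Training deep networks without learning rates through coin betting. *NeurIPS*.
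- Polyak, B. T. (1969). Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9.
- Zoll, A. and Grimmer, B. (2026). A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240.

## Appendix

### A.1 The coordinate-wise lower bound

We first place the valley of Section 3 so that a long step changes the signs of $s_k$ and puts the inner pieces out of reach.

**Lemma 3.** *Let $0<\sigma\le1/12$. For $(a,b,c)\in\mathbb R^3$, put $U=a+b-2c$, $Y=a-b$ and*

$$
H(a,b,c)=\max\{1-2a+b,\ \ |U|+\sigma Y,\ \ 2|U|-2\sigma Y\}.
$$

*Then $H$ is nonnegative and $5$-Lipschitz, and $H(1,1,1)=0$. In any run on $H$ using active pieces, if at most $1/(12\sigma)$ of $\lambda_0,\dots,\lambda_{k-1}$ are nonzero, then $H(x_k)\ge\sigma/3$.*

*Proof.* Call the three expressions the anchor, inner and outer pieces. With $q=(1,1,-2)$ and $h=(1,-1,0)$, their gradients are

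$$
-h-(1,0,0),\qquad \pm q+\sigma h,\qquad 2(\pm q-\sigma h).
$$

All have norm at most $5$. Either sign of $Y$ gives $H\ge|U|\ge0$, and substitution gives $H(1,1,1)=0$.

Write

$$
p=-s_k=\alpha q+\eta h+\zeta(1,0,0)=(\alpha+\eta+\zeta,\ \alpha-\eta,\ -2\alpha),
\qquad \Psi=\eta+\sigma|\alpha|.
$$

Only anchor steps change $\zeta$, so $\zeta\ge0$. Suppose that $\Psi\ge\zeta/2$, which implies $\eta\ge-\sigma|\alpha|$. Write $x_k=(a,b,c)$ and $r=|a|+|b|$. There are three cases.

1. If $p_2>0$, then $\alpha>-\sigma|\alpha|$, so $\alpha>0$. Hence $p_1>0>p_3$. Thus $a,b\ge0\ge c$ and $|U|\ge r$.
2. If $p_1<0$, then $\alpha<\sigma|\alpha|$, so $\alpha<0$. Hence $p_2<0<p_3$. Thus $a,b\le0\le c$ and $|U|\ge r$.
3. If $p_1\ge0\ge p_2$, then $Y=r$. Moreover $-\eta-\zeta\le\alpha\le\eta$, so $|\alpha|\le\eta+\zeta\le3\Psi$.

In every case,

$$
H(x_k)\ge\max\{1-2r,\ \sigma r\}\ge\sigma/3.
$$

An inner piece can be active only in case 3. Indeed, comparison with the outer piece requires $|U|\le3\sigma Y$. If also $|U|\ge r\ge|Y|$, this forces $x_k=0$, where only the anchor is active.

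Now consider a step of weight $\lambda$, and use primes for the new state.

- An anchor step increases both $\Psi$ and $\zeta$ by $\lambda$.
- An outer step has $\eta'=\eta+2\lambda\sigma$ and $|\alpha'|\ge|\alpha|-2\lambda$. Hence $\Psi'\ge\Psi$.
- An inner step has $\eta'=\eta-\lambda\sigma$ and $|\alpha'|\ge\lambda-|\alpha|$. Hence $\Psi'\ge\Psi-2\sigma|\alpha|\ge(1-6\sigma)\Psi$.

For $t\le1/(12\sigma)$, we have $(1-6\sigma)^t\ge1/2$. Induction therefore gives $\Psi\ge(1-6\sigma)^t\zeta\ge\zeta/2$ after $t$ steps of nonzero weight. ∎

**Proof of Theorem 1.** Set $\sigma=m/(12n)$ and

$$
f(x^{(1)},\dots,x^{(m)},w)=\max\Big\{H(x^{(1)}),\dots,H(x^{(m)}),\ \tfrac\sigma4(1-w)\Big\}.
$$

This function is nonnegative and $5$-Lipschitz, and it vanishes at $(1,\dots,1)$.

Some block supplies at most $n/m=1/(12\sigma)$ of the gradients $g_0,\dots,g_{n-1}$. The restriction to that block is a run on $H$, with weight zero at all other steps. Lemma 3 gives $f(x_k)\ge\sigma/3$ for $k\le n$.

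The last piece equals $\sigma/4$ when $w=0$. By induction, it is never active through time $n$, and all of $x_0,\dots,x_n$ have $w=0$. Thus $f\ge\sigma/4=m/(48n)$ on their span. Finally, $G\|x_*\|_1\le20m$. ∎

### A.2 The coordinate-wise upper bounds

The center-of-gravity method starts from $P_0=Q$, queries the centroid $y_i$ of $P_{i-1}$, and sets

$$
P_i=\{u\in P_{i-1}:\langle g(y_i),y_i-u\rangle\ge0\}.
$$

Centroids and volumes are taken in the affine hull of $Q$. The next lemma is standard, and we include its proof.

**Lemma 4.** *From the first $T\ge1$ queries and answers, one can compute a $G\|\vec D\|e^{-T/(3d)}$-certificate for $Q$ supported on at most $d+2$ of these queries.*

*Proof.* Let $\delta=\max_{u\in Q}\min_{i\le T}\langle g(y_i),y_i-u\rangle$. The minimax theorem gives a $\delta$-certificate supported on the $y_i$. Carathéodory's theorem, applied to the vectors $(g(y_i),\langle g(y_i),y_i\rangle)\in\mathbb R^{d+1}$, reduces its support to $d+2$ points.

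Suppose that $\delta>0$, with maximizer $u$. Then $Q$ has positive dimension and no cut is constant on $Q$. Since $\operatorname{diam}Q\le\|\vec D\|$, the number $a=\delta/(G\|\vec D\|)$ is at most $1$, and $u+a(Q-u)\subset P_T$.

By Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $a^d\le a^{\dim Q}\le(1-1/e)^T\le e^{-T/3}$. ∎

**Proof of Lemma 1.** Define the convex function

$$
W(s)=\sum_j\vec D_j\,(|s_j|-L-G)_+.
$$

Let $\xi_j=\vec D_j\operatorname{sign}(\bar s_{t+1,j})$ if $|\bar s_{t+1,j}|>L+G$, and $\xi_j=0$ otherwise. Then $\xi\in\partial W(\bar s_{t+1})$. Since $\|\bar s_{t+1}-\bar s_t\|_\infty\le G$, we also have $-\xi\in Q_L(\bar s_t)$. Convexity and the certificate at $u=-\xi$ give

$$
\mathbb E_{\mu_t}\langle g(x),x\rangle+W(\bar s_{t+1})-W(\bar s_t)\le\mathbb E_{\mu_t}\langle g(x),x+\xi\rangle\le\delta_t.
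$$

Sum over $t<N$ and add the inequality

$$
-\langle\bar s_N,x_*\rangle\le W(\bar s_N)+(L+G)\|x_*\|_1,
$$

which follows from $|x_*|\le\vec D$. ∎

To prove Theorem 2, we replace each certificate by one of its atoms. We use the following theorem of Banaszczyk (2012). There is an absolute constant $C_0$ such that any sequence of $M$ vectors in the Euclidean unit ball of $\mathbb R^q$ can be given signs for which all partial sums have $\ell_\infty$-norm at most $C_0\sqrt{\log(2qM)}$.

**Lemma 5.** *Let $\nu_1,\dots,\nu_N$ be finitely supported probability measures on the unit ball of $\mathbb R^q$, with means $\bar v_t$. There are $v_t\in\operatorname{supp}\nu_t$ such that*

$$
\max_{k\le N}\Big\|\sum_{t\le k}(v_t-\bar v_t)\Big\|_\infty\le C_1\sqrt{\log(2qN)},
$$

*where $C_1$ is an absolute constant.*

*Proof.* For large $b$, replace each $\nu_t$ by a list of $2^b$ of its atoms, with repetitions, whose mean is within $1/N$ of $\bar v_t$.

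Pair the entries within each list. Apply Banaszczyk's theorem to the half-differences of the pairs, ordered by $t$. From each pair, keep the entry indicated by its sign. This halves every list and changes each partial sum of the list means by at most $2^{1-b}C_0\sqrt{\log(qN2^b)}$ in $\ell_\infty$.

Repeat until each list has one entry. The total error is at most

$$
1+\sum_{b\ge1}2^{1-b}C_0\sqrt{\log(qN2^b)}\le C_1\sqrt{\log(2qN)}.\qquad∎
$$

**Proof of Theorem 2.** If $x_*=0$, take $\gamma_k\equiv0$. Otherwise set

$$
\vec D=|x_*|,\qquad L=2C_1G\sqrt{\log(2(d+1)(n+1))}.
$$

Use Lemma 4 to construct $\bar s_t$ and $\mu_t$ as in Lemma 1, for $0\le t\le n$, with $\delta_t=G\|x_*\|/(n+1)$. For $x$ in any cell, the vector

$$
\left(\frac{g(x)}{2G},\ \frac{\langle g(x),x-x_*\rangle}{4G\|x_*\|}\right)
$$

lies in the unit ball of $\mathbb R^{d+1}$. Apply Lemma 5 to the images of the $\mu_t$ under this map. We obtain points $x_t\in Q_L(\bar s_t)$.

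The first $d$ coordinates give $\|\sum_{i<t}g(x_i)-\bar s_t\|_\infty\le L$. By (2), the $x_t$ form a run with unit weights. The last coordinate and Lemma 1 give

$$
\sum_{t=0}^n\langle g(x_t),x_t-x_*\rangle\le(L+G)\|x_*\|_1+G\|x_*\|+2L\|x_*\|\le(3L+2G)\|x_*\|_1.
$$

Convexity and Jensen's inequality finish the proof. ∎

**Proof of Theorem 3.** The values of $s$ at the starts of epochs satisfy Lemma 1 with $L=G$ and $\delta_t=G\|\vec D\|/(t+2)^2$. Consequently,

$$
\sum_{k=0}^\infty\lambda_k(f(x_k)-f_*)\le3G\|\vec D\|_1. \tag{4}
$$

Suppose that exactly $N$ epochs are complete after the queries $x_0,\dots,x_n$. Each complete epoch has total weight one, so

$$
f(\hat x_n)-f_*\le\frac{6G\|\vec D\|_1}{N+1}.
$$

This also holds for $N=0$, because then $\hat x_n=0$.

Each epoch uses one compulsory cut and at most $d+2$ atoms. Through epoch $N$, each visited cell uses at most $T_N$ additional cuts. Since $N\le n$,

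$$
n\le(d+3)(N+1)+\min\{N+1,3^d\}\,T_n.
$$

The inequality $d+3+T_n\le11d\log(n+2)$ gives the first bound. Choose $n_d$ so that $3^dT_n\le n/2$ for all $n\ge n_d$. Then $N+1\ge n/(8d)$, which gives the second bound.

The cells are compact and finite in number. Hence $f-f_*$ is bounded below by a positive constant on the cells that contain no minimizer. By (4), at most some finite number $N_0$ of epochs use those cells.

If $N>N_0$, some cell containing a minimizer has therefore received $T\ge(N-N_0)/3^d$ cuts. Evaluating its certificate at that minimizer gives

$$
\min_{k\le n}f(x_k)-f_*\le G\|\vec D\|e^{-T/(3d)}.
$$

This proves the last bound with $c_d=1/(24d^23^d)$. The finitely many $n$ with $N\le N_0$ are absorbed into $C_f$. ∎

**Proof of Theorem 4.** Set $T=\lceil3d\log(n+1)\rceil$, $K=3^{d+1}T$ and $L=KG$. The rule maintains an auxiliary sequence with $\bar s_0=0$. Round $t$ uses the cell $Q=Q_L(\bar s_t)$ and proceeds as follows.

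1. If $Q$ is new, make $T$ center-of-gravity queries and store a $G\|\vec D\|/(n+1)$-certificate $\mu^Q$.
2. Suppose that $Q$ was used in $r$ earlier rounds, and that its atom $y$ was selected in $c(y)$ of them. Select and query an atom with $c(y)\le r\mu^Q(y)$. One exists because both sides sum to $r$.
3. Set $\mu_t=\mu^Q$ and $\bar s_{t+1}=\bar s_t+\mathbb E_{\mu_t}g(x)$.

All queries have weight one. The selection preserves $c(y)\le r\mu^Q(y)+1$. There are at most $T$ atoms and the differences sum to zero, so $\sum_y|c(y)-r\mu^Q(y)|\le2T$.

Suppose that exactly $t$ rounds are complete. The counting measure of all queries made so far then differs from $\sum_{i<t}\mu_i$ by at most $3^d(T+2T)=K$ in $\ell_1$-norm. Thus the actual gradient sum is within $L$ of $\bar s_t$. By (2), every query is permitted in a run.

Stop after $n+1$ queries, when at most $n+1$ rounds are complete. On every cell, $|\langle g(x),x-x_*\rangle|\le2G\|\vec D\|$. The same comparison of measures and Lemma 1 give

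$$
\sum_{k=0}^n(f(x_k)-f_*)\le(L+G)\|x_*\|_1+G\|\vec D\|+2KG\|\vec D\|\le4KG\|\vec D\|_1.
$$

Jensen's inequality gives the result. ∎

### A.3 The global lower bound

A run on (3) may return to earlier, steeper valleys at any time. The invariant below therefore tracks all earlier scales together.

**Proof of Lemma 2.** Write $p_k=-s_k=(u,y,z)$, and call $1-y-z$ the anchor. A step of weight $\lambda$ has the following effect.

| Returned piece | New state $(u',y',z')$ |
|---|---|
| anchor | $(u,\ y+\lambda,\ z+\lambda)$ |
| $I_i$ | $(u\pm\lambda,\ y-\lambda\sigma_i,\ z+\lambda\sigma_i\theta_i)$ |
| $O_i$ | $(u\pm\lambda a_i,\ y+2\lambda a_i\sigma_i,\ z)$ |

In particular, $z\ge0$ always. If the returned piece is not the anchor, then $x_k\ne0$ and $\gamma_k>0$. By homogeneity, that piece is then maximal among all $I_i$ and $O_i$ at $p_k$.

For finite $j$, define

$$
\Psi_j=y+2\sigma_j|u|,\qquad \epsilon_j=\frac{20\sigma_j^2}{\Delta_j}\le\frac{\Delta_j}{4N_j}\le\frac{\Delta_{j+1}}8.
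$$

We need three facts, for $t\in[0,1]$. They use that $\sigma_i$ decreases in $i$.

**(a)** *If the piece is the anchor, or $O_i$ with $i\le j$, then $\Psi_j-tz$ does not decrease.* This follows directly from the table.

**(b)** *If the piece is $I_i$ with $i\ge j$, or any $O_i$, then*

$$
\Psi_j'-tz'\ge y-2\sigma_j|u|-tz.
$$

For $I_i$, use $|u'|\ge\lambda-|u|$ and $\sigma_i(1+t\theta_i)\le2\sigma_j$. For $O_i$, use $y'\ge y$ and $z'=z$.

**(c)** *If the piece is $I_i$ with $i\ge j$, or $O_i$ with $i>j$, then*

$$
y-2\sigma_j|u|\ge(1-\epsilon_j)\Psi_j.
$$

To see this, compare the piece with $O_j$. In the two cases, this gives respectively

$$
(a_j-1)|u|\le(2a_j\sigma_j+\sigma_i)y,\qquad (a_j-a_i)|u|\le2(a_j\sigma_j-a_i\sigma_i)y.
$$

The coefficients on the left are at least $\Delta_j$, and those on the right lie in $(0,5\sigma_j]$. Hence $y\ge0$ and $\Delta_j|u|\le5\sigma_jy$. It follows that $4\sigma_j|u|\le\epsilon_jy\le\epsilon_j\Psi_j$, which is (c).

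Now fix $m$, and define

$$
t_{j,k}=\theta_j-\epsilon_j\quad(1\le j<m),\qquad t_{m,k}=\theta_{m-1}-\frac{\Delta_m}4-k\epsilon_m.
$$

For $j<m$, we have $\theta_j-2\epsilon_j\ge\theta_j-\Delta_{j+1}/4\ge\theta_{m-1}-\Delta_m/4$. Also, $N_m\epsilon_m\le\Delta_m/4$. Therefore, for $j\le m$ and $k\le N_m$,

$$
\theta_m+\frac{\Delta_m}2\le t_{j,k}\le1,\qquad t_{j,k}-\epsilon_j\ge t_{m,k+1}. \tag{5}
$$

We claim that, for every $k\le N_m$,

$$
\Psi_j\ge t_{j,k}\,z\quad\text{at }p_k\text{ for some }j\le m. \tag{6}
$$

This holds at $p_0=0$. Suppose that it holds at time $k<N_m$ with index $j$. The following cases cover every piece.

1. *The piece is the anchor, or $O_i$ with $i\le j$.* By (a), and since $t_{j,k+1}\le t_{j,k}$, the same index works at time $k+1$.

2. *The piece is $I_i$ with $i<m$.* Comparison with $I_\infty$ gives $\Psi_i\ge y\ge\theta_iz$. Facts (b) and (c), with index $i$, give
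$$
\Psi_i'-t_{i,k+1}z'\ge\big((1-\epsilon_i)\theta_i-t_{i,k+1}\big)z\ge0.
$$

3. *The piece is $I_i$ with $i\ge m$, or $O_i$ with $i>j$.* Use (b) with index $m$, then $\sigma_m\le\sigma_j$, then (c) with index $j$. By (5),
$$
\Psi_m'-t_{m,k+1}z'\ge\big((1-\epsilon_j)t_{j,k}-t_{m,k+1}\big)z\ge0.
$$

This proves (6). By homogeneity, the inequality also holds at $x_k=\gamma_kp_k$, whose coordinates we now denote by $(u,y,z)$.

Put $R=\Psi_j-\theta_mz$. By (5), $R\ge\Delta_mz/2\ge0$. Hence $y+z\le R+2z\le5R/\Delta_m$. Since $2\sigma_m\sigma_j\le1$, we also have $I_m\ge\sigma_mR$. Considering separately $R\le\Delta_m/6$ and $R>\Delta_m/6$, we obtain

$$
F(x_k)\ge\max\Big\{1-\frac{5R}{\Delta_m},\ \sigma_mR\Big\}\ge\frac{\sigma_m\Delta_m}6=\frac{\Delta_m^2}{54\sqrt{N_m}}.\qquad∎
$$

**Proof of Theorem 5.** For (i), take $f=F$, with $\Delta_m$ proportional to $m^{-1-\delta/2}$ and $N_m=8^m$. Apply Lemma 2 with $m=\lceil\log_8n\rceil$, so that $n\le N_m\le8n$.

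For (ii), take $\Delta_m=2^{-m}$. Choose increasing $N_m\ge8$ with $\sqrt{N_m}\,r_{N_m}\le13^{-m}$, and put $b_m=4^{-m}/(54\sqrt{N_m})$. Let $J_0=[0,1]$, and let $J_m$ be the closed left or right third of $J_{m-1}$, to be chosen below. Define

$$
f(u,y,z,w)=\max\Big\{F(u,y,z),\ \operatorname{dist}(w,J_0),\ \max_{m\ge1}\frac{b_m}3\operatorname{dist}(w,J_m)\Big\}.
$$

The last maximum is attained because its terms are nonnegative and tend to zero. The function $f$ is convex, nonnegative and $3$-Lipschitz. It vanishes at $(0,0,1,w_*)$, where $w_*\in\bigcap_mJ_m$. The oracle returns the first active affine piece in a fixed enumeration that does not depend on the choice of intervals.

The first three coordinates of any global run on $f$ form a global run on $F$, with weight zero whenever a piece of a distance term is returned. By Lemma 2, $F\ge b_m$ at all queries through time $N_m$. At those queries, for every $i\ge m$,

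$$
\frac{b_i}3\operatorname{dist}(w,J_i)\le\frac{b_m}3\big(1+\operatorname{dist}(w,J_0)\big)<\max\{F,\operatorname{dist}(w,J_0)\}.
$$

By induction on time, the answers through time $N_m$ depend only on $J_0,\dots,J_{m-1}$. The same is true of $\tilde x_{N_m}$.

We may therefore choose the intervals successively, taking $J_m$ to be the third farther from the last coordinate of $\tilde x_{N_m}$. Its distance from that coordinate is at least $3^{-m}/2$. Consequently,

$$
\frac{f(\tilde x_{N_m})}{r_{N_m}}\ge\frac{b_m3^{-m}}{6\,r_{N_m}}\ge\frac1{324}\Big(\frac{13}{12}\Big)^m\longrightarrow\infty.\qquad∎
$$

### A.4 The irregularity factor

As in the analysis of D-Adaptation, the first part uses nonnegativity of the function gaps to bound the iterates.

**Proof of Theorem 6(i).** The case $\widehat D=0$ is trivial, so rescale to $\widehat D=1$. Put

$$
v_k=\sum_{i<k}\lambda_i^2\|g_i\|^2,\qquad E_k=\frac{\|s_k\|^3}{3v_k}+\langle s_k,x_*\rangle\quad(k\ge1),\qquad R_k=\lambda_k\langle g_k,x_k-x_*\rangle\ge0.
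$$

Fix $k\ge1$. Write $s=s_k$, $w=\lambda_kg_k$, $v=v_k$, $v'=v_{k+1}$ and $h=\sqrt{v'}-\sqrt v$. With $\cos\phi=\sqrt{v/v'}$ and $\phi\in[0,\pi/2]$,

$$
\frac{\|w\|^2\sqrt v}{v'}=h(1+\cos\phi)\cos\phi\le2h,\qquad
\frac{\|w\|^3}{v'}=h(1+\cos\phi)\sin\phi\le\frac43h.
$$

The Hessian of $\|s\|^3/3$ has norm $2\|s\|$. Taylor's formula therefore gives

$$
\tfrac13\|s+w\|^3\le\tfrac13\|s\|^3+\|s\|\langle s,w\rangle+\|s\|\|w\|^2+\tfrac13\|w\|^3.
$$

Using $x_k=-\|s\|s/v$ and $\|s\|-\|s\|^3/(3v)\le\frac23\sqrt v$, we obtain

$$
E_{k+1}-E_k\le A_k+\frac{\|w\|^2}{v'}\Big(\frac23\sqrt v+\frac13\|w\|\Big)\le A_k+\frac{16}9h,
$$

where $A_k=\langle w,x_*\rangle-\frac v{v'}\langle w,x_k\rangle$. This quantity has two useful forms:

$$
A_k=-\frac v{v'}R_k+\frac{\|w\|^2}{v'}\langle w,x_*\rangle=-R_k+\frac{\|w\|^2}{v'}\langle w,x_k\rangle.
$$

The first form gives $A_k\le\frac43h$. Since $E_1\le\frac43\sqrt{v_1}$, it follows that $E_k\le\frac{28}9\sqrt{v_k}$. Thus $z=\|s_k\|/\sqrt{v_k}$ satisfies $z^3-3z\le28/3$, which implies $\|x_k\|=z^2\le7$.

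The second form now gives $R_k+E_{k+1}-E_k\le\frac{100}9h$. Also, $R_0+E_1=\frac13\sqrt{v_1}$ and $E_{n+1}\ge-\frac23\sqrt{v_{n+1}}$. Summing,

$$
\sum_{k=0}^n\lambda_k(f(x_k)-f_*)\le\sum_{k=0}^nR_k\le\Big(\frac{100}9+\frac23\Big)\sqrt{v_{n+1}}\le12\sqrt{v_{n+1}}.
$$

Jensen's inequality completes the proof. ∎

**Proof of Theorem 6(ii).** Let $a=1/\sqrt2$. Let $t_k$ be the iterates of one-dimensional FlexGrad on $|t-a|$, with unit weights, $\widehat D=1$ and $t_0=0$. By induction, they are rational and so differ from $a$. Choose $\epsilon>0$ with $2n\epsilon<\min_{k\le n}|t_k-a|$, and define

$$
f(t,y_1,y_2)=\big(|t-a|-\epsilon(y_1+y_2)\big)_++\epsilon n\big(y_1-n+\tfrac32\big)_++\big(y_2-y_1-\tfrac14\big)_+.
$$

This function is convex and nonnegative, and it vanishes at $(a,0,0)$. Since $n\epsilon<1/2$, its partial derivatives are bounded in absolute value by $1$, $5/4$ and $1$. It is therefore $2$-Lipschitz.

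For $k\le n-2$, the gradient at $(t_k,k,k)$ is $(\operatorname{sign}(t_k-a),-\epsilon,-\epsilon)$. Induction gives $x_k=(t_k,k,k)$ for $k\le n-1$.

At $x_{n-1}$, the derivative in $y_1$ is $(n-1)\epsilon$, which cancels the accumulated sum in that coordinate. Hence $x_n=(t_n,0,n)$. The average $\hat x_n$ has $y_2-y_1=n/(n+1)\ge2/3$, so

$$
f(\hat x_n)-f_*\ge\frac23-\frac14>\frac13.\qquad∎
$$
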